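# Optimal Variance Reduction per Label via Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation (KD) is known to reduce the gradient noise of linear students, down to a level set by the quality of the teacher. We determine how far this reduction can go for arbitrary students, when unlabeled inputs are available and the teacher may be revised during training. From $n$ labeled examples, we maintain a teacher whose distillation gradient, at every adaptively chosen iterate, is as accurate as a *fresh* labeled batch of size $n/\mathrm{polylog}$. The error scales with the gradient noise at that iterate. The guarantee does not depend on the dimension, the architecture or the optimizer, and the number of steps enters only through logarithms.

As a result, $\tilde O(\sigma^2/\epsilon^2)$ labels suffice to find an $\epsilon$-stationary point of any smooth non-convex risk with gradient variance $\sigma^2$, whereas SGD uses order $\epsilon^{-4}$. Under the Polyak–Łojasiewicz condition, we obtain the statistical rate of strongly convex problems. The stationarity guarantee extends to pruned and quantized students at any compression ratio. These label complexities are optimal up to logarithmic factors.

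## 1 Introduction

In knowledge distillation [2, 3], a *student* model is trained on soft labels produced by a *teacher*. Safaryan, Peste and Alistarh [1] explained the benefit in terms of variance reduction. For linear models, the distillation gradient equals the student's stochastic gradient minus a multiple of the teacher's, and this shrinks the neighborhood to which SGD converges. The reduction is partial, since it is limited by the teacher's own error.

Their work leaves three questions open. The first is what can be proved for non-linear networks, where the gradient identity fails. The second is whether stronger variants of KD can be designed. The third is whether the theory extends to biased compression, such as TopK.

We study these questions through the resource that soft labels replace, namely true labels. If $n$ labels are split over $T$ steps, each gradient has squared error of order $\sigma^2T/n$. If all labels are reused at every step, a large network can overfit them, and the error need not be small at all. The best one could hope for is $\sigma^2/n$ at every step. We show that distillation attains this, up to logarithmic factors.

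### 1.1 Contributions

We give a procedure that tests the teacher against the student's current gradient and corrects it when necessary. The student only sees unlabeled inputs and soft labels. The labeled data are held by a short chain of *assistants*, each of which corrects the overfitting of the previous one.

Our main result, Theorem 1, states that $\tilde O(B)$ labels make every distillation gradient as accurate as a fresh batch of size $B$. Here and below, $\tilde O$ hides polylogarithmic factors, none of which involves the dimension. The theorem concerns the exact distillation gradient and needs no convexity or smoothness. We derive convergence guarantees from it (Theorems 2 and 3) and prove matching lower bounds (Theorem 4).

### 1.2 Results Overview

The table lists the number of labels needed for three tasks. The constants $L,\mathcal L,\mu,\sigma,\sigma_*$ are the usual ones (Section 5.1), and $\Delta$ bounds the initial suboptimality.

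| Task | Earlier bounds | This work |
|---|---|---|
| $T$ adaptive gradients, each with error $O(\sigma/\sqrt B)$ | $\tilde O(BT)$ by fresh batches; $\tilde O(B\sqrt T)$ for scalar queries [24, 25] | $\tilde O(B)$ |
| $\epsilon$-stationary point, $\epsilon\le\sigma$ | $O(L\Delta\sigma^2/\epsilon^4)$ [13]; order $\epsilon^{-3}$ under stronger smoothness [14] | $\tilde O(\sigma^2/\epsilon^2)$ |
| Excess risk $\epsilon$ under the Polyak–Łojasiewicz (PL) condition | $\tilde O\big(\frac L\mu(\frac{\mathcal L}{\mu}+\frac{\sigma_*^2}{\mu\epsilon})\big)$ [1] | $\tilde O\big(\frac{\mathcal L}{\mu}+\frac{\sigma_*^2}{\mu\epsilon}\big)$ |

Thus, training a network to stationarity takes about as many labels as estimating one of its gradients.

The saving is in labels only. Our method uses polynomially many unlabeled inputs and gradient evaluations, while the earlier methods in the table use no unlabeled inputs. For the finite-sum problem studied in [1], the training inputs themselves serve as the unlabeled data.

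## 2 Related Work

**Distillation.** Menon et al. [4] and Dao et al. [5] bounded the student's risk in terms of the teacher's distance from the Bayes probabilities. Morad et al. [6] analyzed SGD with Bayes teachers and their zero-mean perturbations. Xie et al. [7] studied the efficiency of averaged SGD under distillation, and Ao et al. [8] used predictions as control variates. These works use a fixed teacher.

Teachers that react to the student appear in Meta Pseudo Labels [9] and Residual-as-Teacher [10]. Our chain resembles teacher assistants [11] and codistillation [12], although its purpose is different.

**Non-convex optimization.** The rates $\epsilon^{-4}$ and $\epsilon^{-3}$ are optimal for the number of stochastic gradient calls [15]. Those lower bounds do not apply to our count of labels. Uniform convergence of gradients gives order $\epsilon^{-2}$ samples, but with a factor that depends on the dimension [16].

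**Adaptive data analysis.** This literature is technically the closest to our work. Dwork et al. [17] and Bassily et al. [18] answer adaptively chosen bounded scalar queries to additive error $\alpha$. On a finite universe, private multiplicative weights [19] needs order $\alpha^{-3}$ samples, with logarithmic dependence on the number of queries. Lower bounds appear in [20, 21]. Huh [22] treats distributions that are dense with respect to a known prior, including labeled data with a known input distribution. Gribelyuk et al. [23] address the gap between the upper and lower bounds for additive error. We claim no priority for additive-error consequences of our theorem.

Additive guarantees are not enough for our purpose. To estimate a quantity of variance $\sigma^2$ to error $\sigma/\sqrt B$, one truncates it at $\sigma\sqrt B$ and then needs $\alpha=1/B$. Even an ideal $\alpha^{-2}$ mechanism, used as a black box, would take $B^2$ labels. For stationarity this is again $\epsilon^{-4}$. Feldman and Steinke [24, 25] obtain variance-scaled errors, with an overhead of the square root of the number of queries, or of failed checks in their verification version. Combining the latter with multiplicative weights, which makes order $B$ updates, leads to order $B^{3/2}$. We obtain $\tilde O(B)$.

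**Borrowed ideas.** We correct the teacher by the boosting argument behind [19], the regularity lemma of [26] and multicalibration [27]. Our analysis uses leave-one-out KL stability [25] and a per-example change of measure [28]. Reductions from Euclidean mean estimation to scalar queries appear in [29], and centered clipping in [30]. To our knowledge, the new ingredients are the chain of mutually corrected assistants, the small pseudo-labeled component in each assistant, and the potential that charges leaked information to the variance of each correction.

## 3 Distillation with an Audited Teacher

### 3.1 Background

Examples $z=(a,b)\in\mathcal Z=\mathcal A\times\{1,\dots,K\}$, with $K\ge2$, follow an unknown distribution $P$. The input space $\mathcal A$ is arbitrary, and we can draw unlabeled inputs from the marginal of $P$. We write $Q(g)=\int g\,dQ$ for a measure $Q$. All functions are assumed measurable.

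A student $x\in\mathbb R^d$ has loss $\ell(x;z)$ and risk $f(x)=P(\ell(x;\cdot))$. A teacher $\Phi$ maps each input to a probability vector. Let $P_\Phi$ be the law of a true input with a label drawn from $\Phi$. The distillation objective, with weight $\lambda=1$, is

$$f(x\mid\Phi)=\mathbb E_a\sum_{k}\Phi_k(a)\,\ell(x;a,k).$$

For cross-entropy, this is the usual soft-label loss. We start from a teacher $\Phi^0$ and a known bound

$$\mathbb E_a\,\mathrm{KL}\big(P(\cdot\mid a)\,\|\,\Phi^0(a)\big)\le D .$$

The uniform teacher satisfies this with $D=\log K$, so no pre-training is required.

### 3.2 Distillation Gradient

We assume that gradients commute with expectations. With $g=\nabla\ell(x;\cdot)$, for any architecture,

$$\nabla f(x\mid\Phi)-\nabla f(x)=P_\Phi(g)-P(g).$$

For a fixed teacher, a standard Hellinger argument bounds this difference.

**Proposition 1** (See Appendix B). *If $\|g\|\le G$ on $\mathcal Z$ and $\sigma^2=P(\|g\|^2)$, then $\|P_{\Phi^0}(g)-P(g)\|\le2\sigma\sqrt D+GD$.*

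A fixed teacher therefore acts like a batch of size about $1/D$. This is the counterpart of partial variance reduction in our setting. To go further, we revise the teacher.

### 3.3 The Chain of Assistants

Training proceeds in $T$ steps. At step $t$, the optimizer submits a function $g_t:\mathcal Z\to\mathbb R^d$ and a bound $G_t>0$ with $\|g_t\|\le G_t$ on $\mathcal Z$. It receives a teacher $\Phi^t$. Its choices may depend arbitrarily on earlier teachers, on $P$, and on its own randomness and unlabeled inputs. It has no other access to the labeled examples.

Our procedure keeps functions $h_0,\dots,h_J$ on $\mathcal Z$, all initially zero. Level $0$ is the teacher:

$$\Phi_k(a)\propto\Phi^0_k(a)\,e^{h_0(a,k)},\qquad Q_0=P_\Phi .$$

Each level $j\ge1$ is an assistant. It owns $N$ independent labeled examples, with empirical measure $S_j$. Define

$$\pi(\varphi)=\mathbb E_a\sum_k\varphi(a,k),\qquad w_c(y)=e^{\min(y,c)} .$$

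Then $P\le\pi$ as measures, and $\pi(1)=K$. Assistant $j$ represents the measure

$$Q_j(\varphi)=S_j\big(\varphi\,w_1(h_j)\big)+e^{-M}\pi\big(\varphi\,w_M(h_j)\big).\tag{1}$$

The first term reweights the labeled examples. The second places pseudo-labels on unlabeled inputs. It starts out negligible, but can grow to cover regions that the labeled examples miss.

A *probe* is a function $\psi:\mathcal Z\to[-1,1]$. The disagreement between adjacent levels on a probe is

$$\Gamma_j(\psi)=Q_j(\psi-2\psi^2)-Q_{j-1}(\psi+2\psi^2).\tag{2}$$

The quadratic terms scale the disagreement by the size of the probe. Let $\mathrm{sig}(y)=1/(1+e^{-y})$. The parameter values are listed in Appendix C.1.

> **Algorithm 1: Auditing the teacher**
>
> A global counter $Y$ starts at $0$.
>
> **Compare$(j,\psi)$:**
> 1. Form an estimate $\hat\Gamma$ of $\Gamma_j(\psi)$ by replacing $\mathbb E_a$ with an average over $m$ fresh unlabeled inputs.
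> 2. With probability $\mathrm{sig}((\hat\Gamma-3\kappa)/s)$, *fire*: set $h_{j-1}\leftarrow h_{j-1}+\psi$, $\ h_j\leftarrow h_j-\psi/2$, and $Y\leftarrow Y+2^{j-1}$.
> 3. If $Y\ge2^{J-1}$, abort the whole run.
>
> **Audit$(g,G)$** repeats the following *round*:
> 1. Draw $r$ independent vectors $u\sim\mathcal N(0,I_d)$. Let $\varphi_u$ be $\langle u,g\rangle/(\tau G)$ truncated to $[-1,1]$.
> 2. For each $u$ and each $j=1,\dots,J$, run Compare$(j,\psi)$ for $\psi=\pm2^{-i}\varphi_u$ with $0\le i\le I$, and for $\psi=-\varphi_u^2/(8(J+1))$.
> 3. As soon as a comparison fires, start a new round. If none fires, return the current teacher.

## 4 Optimal Variance Reduction

**Theorem 1** (See Appendix C). *Let $B\ge1$, $T\ge1$, $\delta\in(0,1/2]$ and $\Lambda=\log(2BT(1+D)/\delta)$. Algorithm 1 uses*

$$n=O\big(B\sqrt{\log K}\,\Lambda^5\big)$$

*labeled examples. For every distribution and every optimizer as above, with probability at least $1-\delta$, it does not abort and*

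$$\big\|P_{\Phi^t}(g_t)-P(g_t)\big\|\le\sqrt{\frac{P(\|g_t\|^2)}{B}}+\frac{G_t}{B}\qquad\text{for all }t\le T.\tag{3}$$

*The numbers of unlabeled inputs and of evaluations of $\Phi^0$ and the $g_t$ are polynomial in $B,T,K,D$ and $1/\delta$.*

*Proof overview.* The argument has three parts.

*Part 1 (Progress).* The updates preserve the identity $\sum_j2^jh_j=0$. A firing at link $j$ raises a joint potential by $2^{j-1}$ times the sum of the disagreement and the second moments of the probe. This holds whichever of the two levels was wrong, so errors do not multiply along the chain.

*Part 2 (Overfitting).* By the same identity, the potential is at most $D$ plus the weighted overfitting of the assistants. The pseudo-labeled term in (1) lets us bound this overfitting by the information leaked about a single example. The leak is in turn bounded by the second moments gained in Part 1, and the two cancel. Hence $\mathbb EY$ is about $D/\kappa$ at most. Since the weights double along the chain, the last assistant is, with high probability, never corrected. Its examples then behave as fresh data.

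*Part 3 (Accuracy).* When no comparison fires, adjacent levels agree on the first two moments of each test function. This transfers the accuracy of the last assistant to the teacher. A Gaussian direction detects a vector-valued error with constant probability in any dimension. ∎

We comment on the scope of the theorem.

• **Form of the bound.** Inequality (3) has the form of Bernstein's inequality for a fresh batch of size $B$. Since $P$ and $P_\Phi$ have the same input marginal, any label-independent control variate can be subtracted from $g_t$ before the audit.

• **One fixed teacher suffices.** Restart the optimizer whenever the teacher changes. Without an abort there are fewer than $2^{J-1}$ changes, and $J=O(\Lambda)$ does not depend on $T$. Apply the theorem with $2^JT$ in place of $T$, which leaves the label bound unchanged. The last run is then ordinary distillation from a single teacher, and (3) holds at each of its steps.

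• **Unlabeled inputs are necessary.** Without them, adaptive queries over a large domain require $\Omega(\sqrt T)$ examples even for constant accuracy [20].

• **Dependence on $K$.** With a single input, (3) answers adaptive queries over a universe of size $K$. The lower bound of Lyu and Talwar [21, Theorem 2] for that problem shows that the factor $\sqrt{\log K}$ is needed in general.

## 5 Convergence Theory

### 5.1 Setup and Assumptions

Throughout, $\nabla f$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $f(x^0)-f^*\le\Delta$ with $\Delta>0$. The method knows the constants in the assumptions that it uses. The first two assumptions are those of [1, Theorem 2].

**Assumption 1** (PL condition). *For some $0<\mu\le L$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.*

**Assumption 2** (Expected smoothness). *For a minimizer $x^*$ and all $x$, we have $\mathbb E\|\nabla\ell(x;z)-\nabla\ell(x^*;z)\|^2\le2\mathcal L(f(x)-f^*)$. Moreover, $\mathbb E\|\nabla\ell(x^*;z)\|^2\le\sigma_*^2$.*

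**Assumption 3** (Bounded variance). *For all $x$, we have $\mathbb E\|\nabla\ell(x;z)-\nabla f(x)\|^2\le\sigma^2$.*

These assumptions allow unbounded gradients, so we clip. Given $x$, a center $c\in\mathbb R^d$ and a scale $\nu>0$, let $g(z)$ be the projection of $\nabla\ell(x;z)-c$ onto the ball of radius $G=\nu\sqrt B$. Let $\Phi=\mathrm{Audit}(g,G)$. Using $m'=\lceil B^2(1+\sqrt{2\log(T/\delta)})^2\rceil$ fresh unlabeled inputs, set

$$\mathrm{KD}(x,c,\nu)=c+\frac1{m'}\sum_{i=1}^{m'}\sum_k\Phi_k(a_i)\,g(a_i,k).$$

When nothing is clipped, this is the usual mini-batch distillation gradient.

**Lemma 1** (See Appendix D.1). *With probability at least $1-2\delta$, each of $T$ adaptive calls satisfies*

$$\mathbb E_z\|\nabla\ell(x;z)-c\|^2\le\nu^2\quad\Longrightarrow\quad\|\mathrm{KD}(x,c,\nu)-\nabla f(x)\|\le\frac{4\nu}{\sqrt B}.$$

### 5.2 Convergence under the PL Condition

**Theorem 2** (See Appendix D.2). *Let Assumptions 1 and 2 hold, and let $B\ge\max(1,64\mathcal L/\mu)$. Define*

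$$E_t=\Big(1-\frac{\mu}{2L}\Big)^t\Delta+\frac{32\sigma_*^2}{\mu B},\qquad x^{t+1}=x^t-\frac1L\,\mathrm{KD}\Big(x^t,0,\sqrt{4\mathcal LE_t+2\sigma_*^2}\Big).$$

*With probability at least $1-2\delta$, we have $f(x^t)-f^*\le E_t$ for all $t\le T$. In particular, excess risk $\epsilon$ is reached with $\tilde O\big(1+\mathcal L/\mu+\sigma_*^2/(\mu\epsilon)\big)$ labels.*

• **Size of the neighborhood.** In [1, Theorem 2], the neighborhood is $\frac{L\sigma_*^2}{\mu}\min(\gamma,O(f(\theta)-f^*))$, where $\gamma$ is the step size and $\theta$ is the teacher. Here it is $\tilde O(\sigma_*^2/(\mu n))$ at the full step size $1/L$.

• **Value of a good teacher.** By Proposition 1, the initial teacher satisfies (3) with $B=1/(4D)$ and no labels. Choosing the better of the two options gives the neighborhood

$$\tilde O\Big(\frac{\sigma_*^2}{\mu}\min\Big(D,\frac1n\Big)\Big),\tag{4}$$

provided the resulting $B$ meets the condition of Theorem 2.

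### 5.3 Non-convex Losses and Compressed Students

Let $\mathcal C\subseteq\mathbb R^d$ be any closed set containing $x^0$, and let $\Pi_{\mathcal C}(y)$ be the set of points of $\mathcal C$ nearest to $y$. For sparse vectors this operator is TopK. For a quantization grid it is rounding to the nearest grid point.

**Theorem 3** (See Appendix D.3). *Let Assumption 3 hold. Projected gradient descent with distillation gradients uses $\tilde O(1+\sigma^2/\epsilon^2)$ labels and, with probability at least $1-2\delta$, finds $\hat x\in\mathcal C$ such that*

$$\hat x\in\Pi_{\mathcal C}\Big(\hat x-\frac{\nabla f(\hat x)+e}{2L}\Big)\qquad\text{for some }\|e\|\le\epsilon .$$

*For $\mathcal C=\mathbb R^d$, this says $\|\nabla f(\hat x)\|\le\epsilon$. The label bound depends on $L$ and $\Delta$ only through logarithms, and does not depend on $d$ or $\mathcal C$.*

The compression result in [1] gives a distance-to-optimum bound for strongly convex losses, and requires an unbiased compressor of variance $O(\mu/\mathcal L)$. Theorem 3 gives a stationarity guarantee, and allows biased compression at any ratio.

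## 6 Lower Bounds

**Theorem 4** (See Appendix E). *Consider any method that knows the loss and the input distribution, sees $n\ge1$ labeled examples, and outputs $\hat x$.*

*(a) For any $\sigma,\mu,D>0$, there is an instance satisfying Assumptions 1–3 with $L=\mathcal L=\mu$ and $\sigma_*=\sigma$, in which the uniform teacher has KL error at most $D$, such that with probability at least $1/4$,*

$$\|\nabla f(\hat x)\|^2=2\mu\,(f(\hat x)-f^*)\ge\sigma^2\min\Big(D,\frac1{8n}\Big).$$

*(b) If $n\le\mathcal L/(2\mu)$, there is an instance satisfying Assumptions 1 and 2 with $L=\mu$ and $\sigma_*=0$, such that $f(\hat x)-f^*\ge f(0)-f^*>0$ with probability at least $1/4$.*

Hence the label bounds of Theorems 2 and 3, and the neighborhood (4), are optimal up to logarithmic factors. The hard instances are one-dimensional quadratics. In terms of labels, arbitrary networks are therefore no harder than these.

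## 7 Discussion and Future Work

Distillation can reduce gradient noise to the limit set by the number of labels, for every architecture. The teacher does not have to approach the Bayes predictor, which may be unlearnable from the available data. It only has to be correct on the gradients that the student encounters.

Two questions seem natural. One is how few unlabeled inputs suffice. The other is whether simpler feedback schemes, such as those in [9, 10], attain the same label complexity.

## References

1. M. Safaryan, A. Peste, D. Alistarh. Knowledge distillation performs partial variance reduction. NeurIPS 2023. arXiv:2305.17581.
2. C. Buciluă, R. Caruana, A. Niculescu-Mizil. Model compression. KDD 2006.
3. G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.
4. A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. ICML 2021.
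5. T. Dao, G. Kamath, V. Syrgkanis, L. Mackey. Knowledge distillation as semiparametric inference. ICLR 2021.
6. I. Morad, N. Shlezinger, Y. Eldar. SGD-based knowledge distillation with Bayesian teachers: theory and guidelines. arXiv:2601.01484.
7. A. Xie, L. Schmidt, J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230.
8. R. Ao, H. Chen, H. Liu, D. Simchi-Levi, W. Sun. PPI-SVRG: unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470.
9. H. Pham et al. Meta pseudo labels. CVPR 2021.
10. K. Yamamoto, M. Wainwright. Residual-as-teacher: mitigating bias propagation in student–teacher estimation. arXiv:2603.25466.
11. S. Mirzadeh et al. Improved knowledge distillation via teacher assistant. AAAI 2020.
12. R. Anil et al. Large scale distributed neural network training through online distillation. ICLR 2018.
13. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
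14. C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.
15. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
16. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
17. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
18. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
19. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
20. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
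21. X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC 2025. arXiv:2412.14396.
22. J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.
23. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
24. V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.
25. V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
26. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
27. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
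28. Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.
29. V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
30. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML 2021.

# Appendix

## A Elementary Inequalities

We use $e^y\le1+y+y^2$ for $|y|\le1$, and the Donsker–Varadhan inequality

$$\mathbb E_pX\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^X .$$

• For $|t|\le1$ and $p=\mathrm{sig}(y)$,

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\mathrm{sig}(y+t))\big)=\log(1-p+pe^t)-pt\le p(e^t-1-t)\le pt^2.\tag{5}$$

• Let $W_c(y)=\int_0^yw_c$. The function $\log w_c$ is non-decreasing and $1$-Lipschitz. Hence $w_c(y+t)\le w_c(y)e^t$ for $t\ge0$, and the reverse holds for $t\le0$. Integrating gives, for $|\chi|\le1$,

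$$W_c(y+\chi)-W_c(y)\le w_c(y)(e^\chi-1)\le w_c(y)(\chi+\chi^2).\tag{6}$$

• For $M\ge1$ and $y\le M$,

$$\exp\Big(-\frac{W_1(y)}{2M}\Big)\le1-\frac y{2M}.\tag{7}$$

To see this, note that $\frac{W_1(y)}{2M}+\log(1-\frac y{2M})$ vanishes at $0$, and that its derivative has the sign of $w_1(y)-(1-\frac y{2M})^{-1}$. For $y\le0$, we have $e^y\le(1-y)^{-1}\le(1-\frac y{2M})^{-1}$. For $0\le y\le M$, we have $(1-\frac y{2M})^{-1}\le1+\frac yM\le\min(1+y,2)\le w_1(y)$. So the function is non-negative on $(-\infty,M]$.

## B Proofs for Section 3

Let $p$ and $q$ be the densities of $P$ and $P_{\Phi^0}$ with respect to $\pi$. The squared Hellinger distance satisfies $\pi((\sqrt p-\sqrt q)^2)\le\mathrm{KL}(P\|P_{\Phi^0})\le D$. Also,

$$|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2 .$$

Multiply by $\|g\|$, integrate, and apply Cauchy–Schwarz to the first term. This proves Proposition 1. ∎

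## C Proofs for Section 4

### C.1 Parameters

Set $\tau=\sqrt{2\log(40B)}$ and $\zeta=1/(120\sqrt{\tau B})$. Let $J$ be the least positive integer with

$$2^{J-1}\ge\frac{16D(J+1)^2}{\zeta^2\delta}.$$

Then define, in order,

$$H=J+1,\qquad\kappa=\frac{\zeta^2}{H^2},\qquad I=\Big\lceil\log_2\frac2{\sqrt\kappa}\Big\rceil,\qquad r=\Big\lceil4\log\frac{2(T+2^J)}\delta\Big\rceil,$$

$$R=(T+2^J)\,rJ(2I+3),\qquad\beta=\frac\delta{16R},\qquad s=\frac\kappa{\log(1/\beta)},$$

$$M=\log\frac{64K}{\kappa\delta},\qquad N=\Big\lceil\frac{10\sqrt M}s\Big\rceil,\qquad m=\Big\lceil\frac{72K^2}{\kappa^2}\log\frac{32K}{\beta\kappa}\Big\rceil .$$

Each firing increases $Y$ by at least one. A run therefore has at most $T+2^J$ rounds and at most $R$ comparisons. A firing at link $J$ causes an immediate abort.

We have $J=O(\Lambda)$, $1/\kappa=O(B\Lambda^{5/2})$, $\log(1/\beta)=O(\Lambda)$ and $M=O(\Lambda\log K)$. Hence

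$$n=JN=O(B\sqrt{\log K}\,\Lambda^5).$$

At most $Rm$ unlabeled inputs are used, and each $h_j$ is a sum of at most $2^J$ scaled probes. This proves the resource bounds in Theorem 1.

In each comparison, the part of $\Gamma=\Gamma_j(\psi)$ that must be estimated is the mean of a function of $a$ bounded by $6K$ in absolute value. By Hoeffding's inequality, conditionally on the labeled data and the past,

$$\Pr\big(|\hat\Gamma-\Gamma|>\kappa\big)\le\frac{\beta\kappa}{16K}.\tag{8}$$

### C.2 Key Lemmas

Define

$$F_0(h)=\mathbb E_a\log\sum_k\Phi^0_k(a)e^{h(a,k)},\qquad F_j(h)=S_j(W_1(h))+e^{-M}\pi(W_M(h))\quad(j\ge1).$$

All of these vanish at $h=0$. For every level $j$ and every function $|\chi|\le1$,

$$F_j(h_j+\chi)-F_j(h_j)\le Q_j(\chi+\chi^2).\tag{9}$$

For $j\ge1$, this follows from (6). For $j=0$, the left side equals $\mathbb E_a\log\sum_k\Phi_k(a)e^{\chi(a,k)}$, which is at most $Q_0(e^\chi-1)$.

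A comparison at link $j$ *involves* levels $j-1$ and $j$. In sums over firings, the measures $Q_j$ are taken just before the firing.

**Lemma 2** (Overfitting of one assistant). *Let $j\ge1$, and let $h_j$ be the value at the end of the run, whether or not it aborts. Then*

$$\mathbb E\big[P(h_j)-F_j(h_j)\big]\le Ke^{-M}+\frac12\,\mathbb E\sum_{\text{firings involving }j}Q_j(\psi^2).$$

*Proof.* **Truncation.** Let $\bar h=\min(h_j,M)$. We have $W_M(y)\ge-1+e^M(y-M)_+$ and $P\le\pi$. Therefore

$$e^{-M}\pi(W_M(h_j))\ge-Ke^{-M}+P(h_j-\bar h).$$

Let $z_1,\dots,z_N$ be the examples of assistant $j$. Since $W_1$ is increasing,

$$P(h_j)-F_j(h_j)\le Ke^{-M}+\frac1N\sum_{i=1}^N\big[P(\bar h)-W_1(\bar h(z_i))\big].\tag{10}$$

**Change of measure.** Fix $i$. Draw in advance, and condition on, all other labeled examples, all unlabeled batches, all Gaussian vectors, and the optimizer's randomness. Only $z_i$ and the firing coins remain random.

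Let $\omega$ be the finite string recording which comparisons fire. Each prefix of $\omega$ determines the current functions $h_0,\dots,h_J$ and the next comparison. In particular, $\omega$ determines the function $\bar h$.

Let $p_z$ be the law of $\omega$ when $z_i=z$. Let $q$ be its law when the summand belonging to $z_i$ is omitted from every $\hat\Gamma$. Then $q$ does not depend on $z$. For each fixed $\omega$, inequality (7) gives

$$\mathbb E_{z\sim P}\exp\Big(\frac{P(\bar h)-W_1(\bar h(z))}{2M}\Big)\le e^{P(\bar h)/(2M)}\Big(1-\frac{P(\bar h)}{2M}\Big)\le1 .$$

Apply the Donsker–Varadhan inequality to the joint laws $P(dz)\,p_z(\omega)$ and $P(dz)\,q(\omega)$. This yields

$$\mathbb E\big[P(\bar h)-W_1(\bar h(z_i))\big]\le2M\,\mathbb E\,\mathrm{KL}(p_{z_i}\|q).\tag{11}$$

**Leaked information.** Omitting $z_i$ affects only comparisons involving level $j$. In such a comparison, it shifts the argument of the sigmoid by an amount $t$ with

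$$|t|\le\frac{3|\psi(z_i)|\,w_1(h_j(z_i))}{Ns}\le\frac{3e}{10}<1,$$

where $h_j$ now denotes the current value. Since $w_1\le e$ and $9e<25$,

$$t^2\le\frac{25\,\psi(z_i)^2\,w_1(h_j(z_i))}{(Ns)^2}.$$

By (5), the KL divergence contributed by this comparison is at most $t^2$ times its firing probability. The shift $t$ is determined before the coin is tossed, so the chain rule gives

$$\mathbb E\,\mathrm{KL}(p_{z_i}\|q)\le\frac{25}{(Ns)^2}\,\mathbb E\sum_{\text{firings involving }j}\psi(z_i)^2\,w_1(h_j(z_i)).$$

Remove the conditioning and average over $i$. By (1), we have $S_j(\psi^2w_1(h_j))\le Q_j(\psi^2)$. Also $50M/(Ns)^2\le1/2$. Combining these facts with (10) and (11) proves the lemma. ∎

**Lemma 3** (Few corrections). *The run aborts with probability at most $\delta/4$.*

*Proof.* Consider the potential $\Psi=-\sum_{j=0}^J2^jF_j(h_j)$, which starts at zero. Let

$$V=\sum_{\text{firings }(j,\psi)}2^{j-1}\big(Q_{j-1}(\psi^2)+Q_j(\psi^2)\big).$$

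This random variable is bounded, because $Q_j(1)\le e+K$.

**Lower bound.** By (9), a firing at link $j$ increases $\Psi$ by at least

$$2^{j-1}\big[Q_j(\psi-\psi^2/2)-Q_{j-1}(\psi+\psi^2)\big]\ge2^{j-1}\big[\Gamma_j(\psi)+Q_{j-1}(\psi^2)+Q_j(\psi^2)\big].$$

Put $y=(\kappa-\Gamma_j(\psi))_+$. Then $\Gamma_j(\psi)\ge\kappa-y$, and $y\le1+6(e+K)\le16K$.

If $y>0$ and $|\hat\Gamma-\Gamma|\le\kappa$, the firing probability is at most $e^{-(y+\kappa)/s}=\beta e^{-y/s}$. We have $ye^{-y/s}\le s\le\kappa$. Together with (8), this shows that $\mathbb E[y\,\mathbf 1\{\text{fire}\}]\le2\beta\kappa$ for each comparison. At the end of the run, therefore,

$$\mathbb E\Psi\ge\kappa\,\mathbb EY+\mathbb EV-2^JR\beta\kappa.\tag{12}$$

**Upper bound.** Every update preserves $\sum_j2^jh_j=0$. Hence

$$\Psi=\sum_{j=0}^J2^j\big(P(h_j)-F_j(h_j)\big).$$

The term $j=0$ is at most $D$, by the Donsker–Varadhan inequality applied at each input. We bound the other terms by Lemma 2. In the resulting sum, a firing at link $j$ contributes at most

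$$\tfrac12\big(2^jQ_j(\psi^2)+2^{j-1}Q_{j-1}(\psi^2)\big),$$

which does not exceed its contribution to $V$. Thus

$$\mathbb E\Psi\le D+2^{J+1}Ke^{-M}+\mathbb EV.\tag{13}$$

The term $\mathbb EV$ cancels between (12) and (13). Markov's inequality gives

$$\Pr(Y\ge2^{J-1})\le\frac D{\kappa2^{J-1}}+\frac{4Ke^{-M}}\kappa+2R\beta\le\frac\delta{16}+\frac\delta{16}+\frac\delta8=\frac\delta4 .\qquad∎$$

Set $Q_{J+1}=P$, and define $\Gamma_{J+1}$ by (2).

**Lemma 4** (The good event). *With probability at least $1-\delta/2$, all of the following hold.*

1. *The run does not abort.*
2. *Every comparison $(j,\psi)$ that does not fire has $\Gamma_j(\psi)\le5\kappa$.*
3. *Every probe used in the run has $\Gamma_{J+1}(\psi)\le5\kappa$.*

*Proof.* Item 1 fails with probability at most $\delta/4$, by Lemma 3.

If $\Gamma>5\kappa$ and $|\hat\Gamma-\Gamma|\le\kappa$, the probability of not firing is at most $e^{-\kappa/s}=\beta$. By (8), item 2 fails with probability at most $2R\beta=\delta/8$.

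For item 3, consider a modified run with the same randomness, in which comparisons at link $J$ never fire. This run does not use $S_J$. Its probes, of which there are at most $R$, are therefore independent of $S_J$. For a fixed probe,

$$P(e^{-\psi})\le1-P(\psi-\psi^2)\le e^{-P(\psi-\psi^2)} .$$

The exponential Markov inequality gives

$$\Pr\big(P(\psi-\psi^2)-S_J(\psi)>\kappa\big)\le e^{-N\kappa}\le\beta .$$

So, except with probability $\delta/16$, this deviation occurs for no probe of the modified run.

If the real run does not abort, it coincides with the modified run and $h_J=0$ throughout. Then $Q_J=S_J+e^{-M}\pi$, and

$$\Gamma_{J+1}(\psi)\le P(\psi-\psi^2)-S_J(\psi)+Ke^{-M}\le2\kappa .$$

The three failure probabilities sum to less than $\delta/2$. ∎

**Lemma 5** (From the chain to the teacher). *On the event of Lemma 4, let $\varphi=\varphi_u$ belong to a round with no firing. Then*

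$$|Q_0(\varphi)-P(\varphi)|\le20\,\zeta\sqrt{P(\varphi^2)}+140\,\zeta^2 .$$

*Proof.* The measures do not change during this round. All its probes satisfy $\Gamma_j(\psi)\le5\kappa$ for $j=1,\dots,H$.

Let $v_j=Q_j(\varphi^2)$ and $\eta=1/(8H)\le1/16$. Since $\varphi^4\le\varphi^2$, the probe $-\eta\varphi^2$ gives

$$\eta(1-2\eta)v_{j-1}-\eta(1+2\eta)v_j\le5\kappa .$$

Hence $v_{j-1}\le(1+\frac4{7H})v_j+46H\kappa$. We iterate from $v_H=P(\varphi^2)$ and use $e^{4/7}<2$. This shows that every $v_j$ is at most

$$\bar v=2P(\varphi^2)+100\zeta^2 .$$

For $t=2^{-i}$, the probes $\pm t\varphi$ give

$$|Q_j(\varphi)-Q_{j-1}(\varphi)|\le4t\bar v+5\kappa/t .$$

Since $\kappa\le\bar v\le4$, the number $t_*=\sqrt{\kappa/\bar v}$ lies in $[2^{-I},1]$. Choose $t\in(t_*/2,t_*]$. The right side is then at most $14\sqrt{\kappa\bar v}$. Summing over the $H$ links gives

$$|Q_0(\varphi)-P(\varphi)|\le14\zeta\sqrt{\bar v}\le20\zeta\sqrt{P(\varphi^2)}+140\zeta^2 .\qquad∎$$

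### C.3 Proof of Theorem 1

Condition on everything before the start of a round. This fixes $g$, $G$ and $\Phi$. Write

$$e_\Phi=P_\Phi(g)-P(g),\qquad\sigma_g^2=P(\|g\|^2),\qquad\rho_u=\langle u,g\rangle-\tau G\varphi_u .$$

Let $X$ be a standard normal variable. For each $z$,

$$\mathbb E_u|\rho_u(z)|\le G\,\mathbb E(|X|-\tau)_+\le Ge^{-\tau^2/2}=\frac G{40B}.$$

Call $u$ *revealing* if

$$|\langle u,e_\Phi\rangle|\ge\frac{\|e_\Phi\|}2,\qquad P(\langle u,g\rangle^2)\le9\sigma_g^2,\qquad(P+P_\Phi)(|\rho_u|)\le\frac G{4B}.$$

The first condition holds with probability at least $\Pr(|X|\ge1/2)>0.61$. By Markov's inequality, the other two fail with probabilities at most $1/9$ and $1/5$. So $u$ is revealing with probability at least $1/4$.

By a union bound, every round contains a revealing direction, except with probability $(T+2^J)e^{-r/4}\le\delta/2$.

Suppose this holds together with the event of Lemma 4, which happens with probability at least $1-\delta$. Consider a round that returns a teacher, and a revealing $u$ in that round. We have $P(\varphi_u^2)\le9\sigma_g^2/(\tau G)^2$. Lemma 5 gives

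$$\frac{\|e_\Phi\|}2\le\tau G\,|P_\Phi(\varphi_u)-P(\varphi_u)|+\frac G{4B}\le60\zeta\sigma_g+140\tau\zeta^2G+\frac G{4B}.$$

Finally, $120\zeta\le1/\sqrt B$ and $280\tau\zeta^2\le1/(2B)$. Hence $\|e_\Phi\|\le\sigma_g/\sqrt B+G/B$, which is (3). ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 1

The mini-batch averages independent vectors of norm at most $G$, with mean $P_\Phi(g)$. The expected norm of its error is at most $G/\sqrt{m'}$. By McDiarmid's inequality, with conditional probability at least $1-\delta/T$, the error is at most

$$\frac{G\big(1+\sqrt{2\log(T/\delta)}\big)}{\sqrt{m'}}\le\frac GB=\frac\nu{\sqrt B}.$$

With probability at least $1-2\delta$, this bound and (3) hold for every call.

Consider a call with $\mathbb E_z\|\nabla\ell(x;z)-c\|^2\le\nu^2$. Then $P(\|g\|^2)\le\nu^2$, so (3) bounds the teacher's error by $2\nu/\sqrt B$. The clipping bias is at most

$$\mathbb E_z\big(\|\nabla\ell(x;z)-c\|-G\big)_+\le\frac{\nu^2}G=\frac\nu{\sqrt B}.$$

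The three errors sum to at most $4\nu/\sqrt B$. ∎

### D.2 Proof of Theorem 2

We argue by induction on the event of Lemma 1. The case $t=0$ holds because $E_0\ge\Delta$.

Suppose $f(x^t)-f^*\le E_t$. Assumption 2 gives

$$\mathbb E_z\|\nabla\ell(x^t;z)\|^2\le4\mathcal LE_t+2\sigma_*^2 .$$

The estimate $v^t$ used at step $t$ therefore satisfies $\|v^t-\nabla f(x^t)\|^2\le16(4\mathcal LE_t+2\sigma_*^2)/B$. By smoothness,

$$f(x^{t+1})\le f(x^t)-\frac{\|\nabla f(x^t)\|^2}{2L}+\frac{\|v^t-\nabla f(x^t)\|^2}{2L}.$$

Assumption 1 and $B\ge64\mathcal L/\mu$ now give

$$f(x^{t+1})-f^*\le\Big(1-\frac\mu L+\frac{32\mathcal L}{LB}\Big)E_t+\frac{16\sigma_*^2}{LB}\le\Big(1-\frac\mu{2L}\Big)E_t+\frac{16\sigma_*^2}{LB}=E_{t+1}.$$

For accuracy $\epsilon<\Delta$, take $B=\max\big(1,\frac{64\mathcal L}\mu,\frac{64\sigma_*^2}{\mu\epsilon}\big)$ and $T=\lceil\frac{2L}\mu\log\frac{2\Delta}\epsilon\rceil$. ∎

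### D.3 Proof of Theorem 3

Set $B=4096(1+\sigma^2/\epsilon^2)$, and work on the event of Lemma 1.

**Estimating one gradient.** Suppose $\|c-\nabla f(x)\|\le\varrho$ with $\varrho\ge\epsilon$. By Assumption 3, Lemma 1 applies with $\nu^2=\sigma^2+\varrho^2$. It returns an estimate with error at most

$$4\sqrt{(\sigma^2+\varrho^2)/B}\le\varrho/16 .$$

If $f(x)\le f(x^0)$, smoothness gives $\|\nabla f(x)\|^2\le2L\Delta$. We may thus start from $c=0$ and $\varrho=\max(\epsilon,\sqrt{2L\Delta})$. Repeatedly replace $c$ by the new estimate and $\varrho$ by $\max(\epsilon,\varrho/16)$, and stop after the call with $\varrho=\epsilon$. This takes $O(\log(2+L\Delta/\epsilon^2))$ calls and produces $v$ with $\|v-\nabla f(x)\|\le\epsilon/16$.

**Descent.** Compute such an estimate $v^t$ at $x^t$, and choose

$$x^{t+1}\in\Pi_{\mathcal C}\big(x^t-v^t/(2L)\big).$$

Let $d^t=x^{t+1}-x^t$. Since $x^t\in\mathcal C$, the definition of the projection gives $\langle v^t,d^t\rangle\le-L\|d^t\|^2$. By smoothness,

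$$f(x^{t+1})\le f(x^t)-\frac L2\|d^t\|^2+\frac\epsilon{16}\|d^t\| .$$

While $\|d^t\|>\epsilon/(4L)$, each step decreases $f$ by at least $L\|d^t\|^2/4\ge\epsilon^2/(64L)$. This maintains $f(x^t)\le f(x^0)$. It also shows that a step with $\|d^t\|\le\epsilon/(4L)$ occurs within $64L\Delta/\epsilon^2+1$ iterations.

At the first such step, return $\hat x=x^{t+1}$, and put $e=v^t-\nabla f(\hat x)+2Ld^t$. Then

$$\hat x-\frac{\nabla f(\hat x)+e}{2L}=x^t-\frac{v^t}{2L},\qquad\|e\|\le\frac\epsilon{16}+3L\|d^t\|\le\epsilon .$$

The total number of calls is polynomial in $1+L\Delta/\epsilon^2$. Theorem 1 then gives the label bound. ∎

## E Proofs for Section 6

In both parts we construct two instances, indexed by a sign, with the same loss and the same input distribution. Their labeled samples are within total variation distance $1/2$. Hence

$$\Pr\nolimits_+(\hat x\le0)+\Pr\nolimits_-(\hat x>0)\ge\tfrac12,$$

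and one of these two probabilities is at least $1/4$.

**Part (a).** There is a single input, and $b\in\{-1,1\}$ has mean $\pm\theta$, where $\theta^2=\min(D,1/(8n))$. Let

$$\ell(x;b)=\frac\mu2\Big(x-\frac{\sigma b}\mu\Big)^2 .$$

Then $\nabla f(x)=\mu x\mp\sigma\theta$, and Assumptions 1–3 hold with the stated constants. The uniform teacher has KL error at most $\theta^2\le D$.

The KL divergence between the two label distributions is $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality, the samples are within total variation distance $\theta\sqrt{2n}\le1/2$. On either of the two events above, $|\nabla f(\hat x)|\ge\sigma\theta$.

**Part (b).** Let $a\in\{0,1\}$ with $\Pr(a=1)=\mu/\mathcal L$. When $a=0$, the label is uniform on $\{-1,1\}$. When $a=1$, it equals the sign of the instance. Let

$$\ell(x;a,b)=\frac{\mathcal L}2\,a\,(x-b)^2 .$$

Then $f(x)=\frac\mu2(x\mp1)^2$, and Assumptions 1 and 2 hold with $\sigma_*=0$. The two samples can be coupled to agree unless some example has $a=1$, which has probability at most $n\mu/\mathcal L\le1/2$. On either of the two events above, $f(\hat x)\ge\mu/2=f(0)$, while $f^*=0$. ∎

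## F Limitations

- The results concern a new variant of distillation. They do not show that standard self-distillation attains the same rates.
- We do not improve the number of gradient evaluations. The constants, the logarithmic factors and the number of unlabeled inputs are large, and we report no experiments.
- Labels take finitely many values, and the unlabeled inputs must follow the true input distribution.
- Without the PL condition, the guarantee is stationarity of the population risk, which need not imply global optimality.
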